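# A Quantized Regressor Algorithm That Is Robust Without Excitation, and the Sharp ℓ₁ Noise Gain of Regressor-Driven Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Quantized Regressor (QReg) form of the LMS algorithm can diverge on persistently exciting inputs. This paper constructs a deterministic quantizer with memory and a finite alphabet that makes QReg Lyapunov stable for every bounded regressor sequence, with a stepsize that depends only on the bound. No excitation is required, and the summed absolute prediction error is bounded linearly by the initial error, the summed absolute noise, and the distance traveled by the true parameters.

Two limits on such a bound are determined for $n$ parameters and unrestricted bounded vector regressors. Over all updates that multiply the prediction error by a deterministic causal function of the regressors, quantized or not, the infimum of the noise gain is exactly $2^n-1$. The smallest alphabet that permits a bound of this type has $n+O(\log n)$ bits per sample, and for $n\ge2$ the alphabet of $n$ signs never permits it. The constructions apply to tapped delay lines, but the lower bounds are not proved for that special case. Under summable noise and drift, the new algorithm identifies the parameters on every bounded input for which any estimator can.

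## I. INTRODUCTION

Adaptive filters are often implemented with a coarse version of the regressor in the coefficient update. Sethares and Johnson [1], extending the signed regressor analysis of [2], showed that this can cause exponential instability on inputs for which LMS converges. They asked whether dynamic quantization can ensure stability, whether bursts of misbehavior can be guarded against, and what persistence of excitation (PE) means when different algorithms need different conditions. This paper addresses all three questions through one inequality, and finds the best noise constant in that inequality.

Let
$$y_k=X_k^T\theta_k^*+v_k,\qquad X_k\in\mathbb R^n,\quad \|X_k\|\le\beta,\tag{1.1}$$
where $\|\cdot\|$ is the Euclidean norm. The noise $v_k$ and the drift $\delta_k=\theta^*_{k+1}-\theta_k^*$ are arbitrary. A *regressor-driven algorithm* has the form
$$\hat\theta_{k+1}=\hat\theta_k+g_k\,(y_k-X_k^T\hat\theta_k),\tag{1.2}$$
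where the gain $g_k$ is any deterministic function of $X_0,\dots,X_k$. LMS has $g_k=\mu X_k$, and QReg with a fixed quantizer has $g_k=\mu Q(X_k)$. Normalized LMS, recursive least squares, and Kalman filters with preassigned covariances also belong to this class.

A *dynamic quantizer* is a rule of this kind with $g_k=\mu q_k$, where the *letter* $q_k$ lies in a fixed finite set, the *alphabet*. The letter does not depend on the outputs $y_k$. Unlike the quantizers of [1], it need not act entry by entry on $X_k$ or preserve signs.

Write $\tilde\theta_k=\theta_k^*-\hat\theta_k$, and let $e_k=X_k^T\tilde\theta_k$ be the prediction error with the current noise removed. Then
$$\tilde\theta_{k+1}=(I-g_kX_k^T)\tilde\theta_k-g_kv_k+\delta_k.\tag{1.3}$$
An algorithm is *ℓ₁ robust with noise gain $G$* if there is a finite $C$ such that
$$\sum_{k<t}|e_k|\le G\sum_{k<t}|v_k|+C\Big(\|\tilde\theta_0\|+\sum_{k<t}\|\delta_k\|\Big)\tag{1.4}$$
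for all $t$, $\tilde\theta_0$, $v$, $\delta$, and all regressor sequences allowed by (1.1).

Section II explains why absolute error is the appropriate measure for a quantized regressor, and relates (1.4) to earlier work. Section III constructs an ℓ₁ robust quantizer whose noise gain is arbitrarily close to $2^n-1$. Section IV shows that no regressor-driven algorithm does better. Section V determines how many bits are needed, and Section VI gives an excitation condition that refers to no particular algorithm.

## II. COMPARISON: SQUARED AND ABSOLUTE ERROR

For constant parameters and $\mu\beta^2\le1$, LMS satisfies
$$\sum e_k^2\le\sum v_k^2+\mu^{-1}\|\tilde\theta_0\|^2\tag{2.1}$$
on every input. Hassibi, Sayed, and Kailath [3] showed that LMS is $H^\infty$ optimal in this sense; related bounds appear in [4]. LMS does not satisfy (1.4). For a unit vector $u$ and small $\epsilon$, the input $X_k=\epsilon u$ with $\tilde\theta_0=u$ gives $\sum|e_k|=1/(\mu\epsilon)$. For a finite alphabet, it is the squared error bound that fails.

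*Example:* No dynamic quantizer satisfies $\sum|e_k|^p\le C(\|\tilde\theta_0\|^p+\sum|v_k|^p)$ on all inputs when $1<p<\infty$, even without drift.

To see this, let the alphabet have $N$ letters, and apply $X_k=\epsilon u$ with $\epsilon$ so small that every $I-g_kX_k^T$ is invertible. Infinitely many gains must be nonzero, since otherwise some $\tilde\theta_0$ leaves a constant nonzero error forever. Among the first $mN$ nonzero gains, some value $g$ occurs $m$ times. Take $\tilde\theta_0=0$, with $v_k=-1$ at those $m$ times and $v_k=0$ otherwise. For fixed $m$, the parameter error just after the last of them is $mg+O(\epsilon)$. Now present the regressor $\beta g/\|g\|$ and let $\epsilon\to0$. This gives $(m\beta g_{\min})^p\le Cm$, where $g_{\min}$ is the smallest norm of a nonzero gain. The inequality fails for large $m$.

The case $p=1$ remains. Absolute error bounds for a fixed target were studied by Bernstein [5]. With drift, (1.4) is close to the chasing problems of Friedman and Linial [6]. For lines in the plane, the competitive algorithm of [7] projects obliquely in a direction determined by the last two lines, and is a two-dimensional precursor of the present construction. The general chasing algorithms of Sellke [8] and Argue et al. [9] yield bounds of the form (1.4), as explained in Section IV. They are nonlinear in the outputs and use a convex function built from the entire record.

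There are also established remedies for quantization bias. Random rounding [10] gives guarantees in expectation. Error feedback [11] quantizes the accumulated product of regressor and error, so it is not of the form (1.2).

## III. COMPARISON: LYAPUNOV STABILITY AND SUMMABILITY OF THE ERROR

The signed regressor algorithm takes signs in a fixed coordinate system. The new quantizer takes them in a moving one.

Fix $\rho\in(0,1]$ and $\tau\in(0,1)$. A *frame* is a basis $b_1,\dots,b_n$ such that
$$\|b_j\|=\rho^{j-1},\qquad \operatorname{dist}\big(b_j,\operatorname{span}(b_1,\dots,b_{j-1})\big)\ge\tau\rho^{j-1}.\tag{3.1}$$
The state of the quantizer is a frame, initially a rescaled standard basis. On receiving a regressor $X$, it performs three steps.

1) *Choose the letter.* Put $\xi_j=X^Tb_j$ and $s_j=\operatorname{sgn}\xi_j$, with $\operatorname{sgn}0=1$. Output a letter $q=\sum_j a_jb_j$ with $s_ja_j>0$ for all $j$.

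2) *Shear the frame.* Put
$$D_j=1-\mu\sum_{i\le j}a_i\xi_i,\qquad P_j=\sum_{i>j}a_ib_i,\qquad \bar b_j=b_j-\frac{\mu\xi_j}{D_j}P_j.\tag{3.2}$$

3) *Restore (3.1).* Put $d_j=\rho^{j-1}\bar b_j/\|\bar b_j\|$. If $d_j$ is at distance at least $\tau\rho^{j-1}$ from $\operatorname{span}(\bar b_1,\dots,\bar b_{j-1})$, set $b_j^+=d_j$. Otherwise let $b_j^+$ be the component of $d_j$ orthogonal to that span, rescaled to length $\rho^{j-1}$.

The stepsize limits below keep $D_j>0$. The shear is unit triangular, so the $\bar b_j$ form a basis. Step 3 preserves the successive spans, and so the $b_j^+$ form a frame, which is the next state.

**Theorem 1:** Let $0<\eta\le1/10$ and $0<\mu\beta\le\eta/2$. Take $\rho=\eta/2$ and $\tau=1/2$, and obtain $q$ by rounding each entry of $\sum_js_jb_j$ to a nearest multiple of $\rho^n/\sqrt n$. Then $\|q\|\le1.2$, so the alphabet is finite. For all signals obeying (1.1),
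$$\|\tilde\theta_t\|+\mu\sum_{k<t}|e_k|\le\mu G\sum_{k<t}|v_k|+K\Big(\|\tilde\theta_0\|+\sum_{k<t}\|\delta_k\|\Big),\tag{3.3}$$
where
$$\lambda=\frac{2+\eta}{1-2\eta},\qquad G=\lambda^n-1,\qquad K=5\,(2\lambda/\eta)^{n-1}.$$
The same inequality holds with any other starting time in place of $0$.

*Proof:* See the Appendix.

The Lyapunov function is a weighted ℓ₁ norm in the current frame,
$$F\Big(\sum_jz_jb_j\Big)=\sum_jw_j|z_j|.\tag{3.4}$$
The shear makes the error dynamics triangular, a classical device for time-varying linear systems. Step 3 keeps the frame from degenerating, and its orthogonalization never increases $F$.

The form of $G$ has a simple explanation. Removing one unit of parameter error along $b_j$ costs about one unit of $\mu\sum|e_k|$, and may deposit one unit along each earlier $b_i$. The weights must therefore obey $w_j\approx1+\sum_{i<j}w_i$, so $w_j\approx2^{j-1}$. A noise impulse deposits error along all $n$ vectors, and their weights sum to about $2^n-1$.

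Without disturbances, (3.3) gives $\|\tilde\theta_t\|\le K\|\tilde\theta_k\|$ for all $t\ge k$. No input segment, however long, can produce a burst larger than this fixed factor. Since (3.3) holds for every sequence, it also covers bounded regressors that depend on earlier estimates.

## IV. COMPARISON: NOISE GAINS

The doubling of the weights is forced on every algorithm of the form (1.2), even one with unlimited precision and memory.

**Theorem 2:** Every regressor-driven algorithm that satisfies (1.4) for all regressor sequences in the ball $\|X\|\le\beta$ has
$$G\ge2^n-1.\tag{4.1}$$
Consequently, by Theorem 1, the infimum of the noise gain is exactly $2^n-1$, both over all regressor-driven algorithms and over dynamic quantizers.

*Proof:* See the Appendix.

The proof finds a state and a direction in which the worst-case future cost of an error is smallest. An arbitrarily small regressor component in that direction forces a gain component of fixed size and prescribed sign. That direction is then factored out and the argument is repeated. The $n$ forced components add up to (4.1).

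Nonlinear estimators are not subject to this bound. Sellke [8, Theorem 1.1] gives an online algorithm that, on seeing each nonnegative convex function $h_k$ on $\mathbb R^n$, chooses $\hat\theta_{k+1}$ so that
$$\sum_k\big(\|\hat\theta_{k+1}-\hat\theta_k\|+h_k(\hat\theta_{k+1})\big)$$
is at most $n+1$ times its minimum over all paths from $\hat\theta_0$. Take $h_k(\theta)=|y_k-X_k^T\theta|/\beta$. This function is 1-Lipschitz, so the $k$th term is at least $|e_k+v_k|/\beta$. Comparison with the path $\theta_k^*$ gives (1.4) with $G=n+2$.

For squared error, then, the form (1.2) contains an optimal causal estimator [3]. For absolute error with drift, the entire class is exponentially worse than nonlinear estimation. Restricting the gain to a finite alphabet does not raise the infimum further.

## V. COMPARISON: WORD LENGTHS

Theorem 1 uses $O(n\log(1/\eta))$ bits per entry. Much shorter words suffice if larger constants are accepted. Say that an alphabet contained in the unit ball has *margin* $c>0$ if, for every orthonormal basis $o_1,\dots,o_n$, some letter satisfies $o_j^Tq\ge c$ for all $j$.

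**Theorem 3:** Suppose a finite alphabet has margin $c$, and $0<\mu\beta\le c/(16\sqrt n)$. Then a quantizer of the form in Section III with this alphabet satisfies (3.3) from every starting time, with
$$\Lambda=768\,n^{3/2}/c^2,\qquad G=4\Lambda^n,\qquad K=1.2\sqrt n\,\Lambda^n.$$
There is an alphabet with $2n+1$ equally spaced levels per entry and margin $1/(4\sqrt n)$. There is also one with at most $\lceil 2^{n+1}n^2\ln(17n^{3/2})\rceil$ letters and margin $1/(4n^{3/2})$.

*Proof:* See the Appendix.

**Theorem 4:** A dynamic quantizer that satisfies (1.4) for all regressor sequences in the ball has at least $2^n$ letters. If $n\ge2$, no such quantizer has the alphabet $\{-1,1\}^n$, whatever its stepsize and memory.

*Proof:* See the Appendix.

The least word length for ℓ₁ robustness is thus $n+O(\log n)$ bits per sample. Asymptotically this is one bit per coefficient, although the customary alphabet of one sign per coefficient cannot achieve robustness.

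## VI. COMPARISON: EXCITATION CONDITIONS AND RATES

The algorithms compared in [1] need different excitation conditions. The following condition involves only the regressors.

**(E)** Every sequence $\phi_k\in\mathbb R^n$ with $\sum\|\phi_{k+1}-\phi_k\|<\infty$ and $\sum|X_k^T\phi_k|<\infty$ tends to zero.

Say that an estimator *identifies robustly* on a given regressor sequence if $\tilde\theta_k\to0$ for every $\theta_0^*$ and all absolutely summable $v$ and $\delta$.

**Theorem 5:** Consider the algorithm of Theorem 1 or Theorem 3, and a regressor sequence with $\|X_k\|\le\beta$. The following are equivalent.

a) Condition (E) holds.

b) This algorithm identifies robustly.

c) Some estimator, possibly nonlinear or noncausal, identifies robustly.

If $t^{-1}\sum_{i=k}^{k+t-1}X_iX_i^T\ge\alpha I$ for every $k$, where $\alpha>0$, and there are no disturbances, then
$$\|\tilde\theta_{k+jt}\|\le K(1-\nu)^j\|\tilde\theta_k\|,\qquad \nu=\frac{\mu\sqrt{t\alpha}}{K(1+1.2\mu\beta\sqrt t)}.\tag{6.1}$$

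*Proof:* See the Appendix.

In particular, the new algorithm converges whenever LMS with $\mu\beta^2<1$ converges from every initial error. The LMS transition matrices are then invertible, have norm at most one, and tend to zero from every starting time. Dominated convergence gives c).

The inclusion is strict. For $n=1$ and the fading input $X_k=\beta/(k+1)$, condition (E) holds because $\sum|X_k|=\infty$, while LMS stalls because $\sum X_k^2<\infty$. This reverses the ordering found in [1] for fixed quantizers.

For small $\mu$, the rate per step guaranteed by (6.1) is about $\mu\sqrt{\alpha/t}/K$. The square root of $\alpha$ also appears in the analysis of the quantized error algorithm in [1], where convergence is to a ball. Here it is exponential and exact.

## VII. CONCLUSION: FURTHER COMPARISONS

Memory in the quantizer removes the input-dependent instability of QReg and gives an absolute error bound that LMS lacks. The table collects the comparisons, with stepsizes taken sufficiently small.

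| | LMS | QReg, fixed quantizer [1] | QReg, moving frame |
|---|---|---|---|
| Lyapunov stable on all bounded inputs | Yes | Not in general | Yes |
| Error bound without excitation | Squared, (2.1) | None in general | Absolute, with drift, (3.3) |
| Noise gain in that bound | 1 | — | Arbitrarily near $2^n-1$ |
| Converges under the usual PE condition | Yes | Not in general | Yes |
| Dependence of guaranteed rate on $\alpha$ | $\alpha$ | — | $\sqrt\alpha$ |
| Converges whenever (E) holds | No | Not in general | Yes |
| Operations per step | $O(n)$ | $O(n)$ | $O(n^3)$ with a rounding alphabet |

Three questions remain.

1) The quantizer stores $n^2$ real numbers and uses multiplications. It shortens the gain word and can be shared by filters with a common input, but it does not save arithmetic in a single filter. Is there an ℓ₁ robust quantizer of cost $O(n)$?

2) Theorems 2 and 4 use regressors without shift structure. What are the best noise gain and word length for tapped delay lines?

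3) The best noise gain and the shortest word are approached by different designs. Can one quantizer approach both?

## APPENDIX

The following lemma serves both constructions. Let $F$ and $F^+$ be the norms (3.4) in the old and new frames, with the same positive weights. Put $\gamma_j=a_j/D_{j-1}$, where $D_0=1$.

**Lemma:** Suppose $D_j>0$ and $s_ja_j>0$ for all $j$. Suppose there are constants $m>h\ge0$ and $\kappa$ such that, for all $j$,

(i) $|\gamma_j|\ge m$, $\ |\gamma_j|(1+h\mu|\xi_j|)\le\kappa$, and $\mu|\xi_j\gamma_j|\le1$;

(ii) $\|\bar b_j\|\le(1+h\mu|\xi_j|)\rho^{j-1}$;

(iii) $F^+(d_j)\le w_j$;

(iv) $(m-h)w_j\ge1+\kappa\sum_{i<j}w_i$.

Then, for every $\theta$,
$$F^+\big((I-\mu qX^T)\theta\big)\le F(\theta)-\mu|X^T\theta|,\qquad F^+(q)\le\kappa\sum_jw_j.\tag{A.1}$$

*Proof:* Since $P_{j-1}=a_jb_j+P_j$ and $D_{j-1}=D_j+\mu a_j\xi_j$, (3.2) gives
$$P_{j-1}/D_{j-1}=\gamma_j\bar b_j+P_j/D_j.$$
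Starting from $P_0=q$, it follows that
$$q=\sum_{i\le j}\gamma_i\bar b_i+P_j/D_j.\tag{A.2}$$
Therefore
$$(I-\mu qX^T)b_j=b_j-\mu\xi_jq=(1-\mu\xi_j\gamma_j)\bar b_j-\mu\xi_j\sum_{i<j}\gamma_i\bar b_i.$$
By (ii) and (iii), $F^+(\bar b_j)\le(1+h\mu|\xi_j|)w_j$. Also $\xi_j\gamma_j=|\xi_j\gamma_j|$. Conditions (i) and (iv) now give
$$F^+\big((I-\mu qX^T)b_j\big)\le\big(1-(m-h)\mu|\xi_j|\big)w_j+\mu|\xi_j|\kappa\sum_{i<j}w_i\le w_j-\mu|\xi_j|.$$
For $\theta=\sum z_jb_j$, multiply by $|z_j|$, sum, and use $|X^T\theta|\le\sum|z_j\xi_j|$. This proves the first inequality. The second follows from (A.2) with $j=n$, since $P_n=0$. △

Suppose the lemma applies at every step, and that $\|\theta\|\le F(\theta)\le K\|\theta\|$ in every frame. If $G\ge\kappa\sum w_j$, then (1.3) and (A.1) give
$$F_{k+1}(\tilde\theta_{k+1})\le F_k(\tilde\theta_k)-\mu|e_k|+\mu G|v_k|+K\|\delta_k\|.\tag{A.3}$$
Summing from any starting time proves (3.3).

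**Proof of Theorem 1:** Let $y=\sum_{i\le j}z_ib_i$ in any frame with $\tau=1/2$. By (3.1), $|z_j|\le2\rho^{1-j}\|y\|$, and so $\|y-z_jb_j\|\le3\|y\|$. Repeating gives $|z_i|\le2(3\rho)^{j-i}\rho^{1-j}\|y\|$. Since $\rho\le1/20$,
$$\sum_{i\le j}|z_i|\le4\rho^{1-j}\|y\|.\tag{A.4}$$

The rounding error has norm at most $\rho^n/2$, so (A.4) gives $|a_j-s_j|\le2\rho=\eta$. Since $(1+\eta)/(1-\rho)\le1.2$ and $a_i\xi_i\ge0$, it follows that
$$\|q\|\le1.2,\qquad\|P_j\|\le1.2\rho^j,\qquad1-\eta\le1-1.2\mu\beta\le D_j\le1.$$

Take $m=1-\eta$, $h=\eta$, $\kappa=1+3\eta$, and $w_j=\lambda^{j-1}/(1-2\eta)$.

For (i), note that $1-\eta\le|\gamma_j|\le(1+\eta)/(1-\eta)$ and $\mu|\xi_j|\le\eta/2$. For $\eta\le1/10$,
$$\frac{1+\eta}{1-\eta}\Big(1+\frac{\eta^2}2\Big)\le1+3\eta.$$

For (ii),
$$\|\bar b_j-b_j\|\le\mu|\xi_j|\,(1.2/0.9)\,\rho^j\le\eta\mu|\xi_j|\rho^{j-1}.$$

Condition (iii) is immediate when $b_j^+=d_j$. Otherwise $d_j=\tau'b_j^++y$, where $0<\tau'<1/2$, $\|y\|\le\rho^{j-1}$, and $y\in\operatorname{span}(b_1^+,\dots,b_{j-1}^+)$. Applying (A.4) in the new frame gives
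$$F^+(d_j)\le w_j/2+4\rho\,w_{j-1}\le w_j.$$

Since $\lambda-1=\kappa/(1-2\eta)$, one has $\kappa\sum_{i\le j}w_i=\lambda^j-1$. Thus (iv) holds with equality, and $\kappa\sum_jw_j=G$.

Finally, $F(\theta)\ge\|\theta\|$ because $w_j\ge1\ge\|b_j\|$. By (A.4), $F(\theta)\le4w_n\rho^{1-n}\|\theta\|\le K\|\theta\|$. Hence (A.3) applies. △

**Proof of Theorem 2:** The proof starts from a worst-case cost function, in the spirit of Willems' available storage [12] and the norms of Rota and Strang [13].

*Step 1: The cost function.* For a history $H=(X_0,\dots,X_{k-1})$, let $R_H(\theta)$ be the supremum of $\sum_{i\ge k}|e_i|$ over all continuations of $H$, when $\tilde\theta_k=\theta$ and there are no further disturbances. The gains do not depend on $\theta$, so $R_H$ is a supremum of seminorms. Moreover,
$$\beta\|\theta\|\le R_H(\theta)\le C\|\theta\|.$$
The lower bound comes from the first error. The upper bound is (1.4) with the single disturbance $\delta_{k-1}=\theta$, or with $\tilde\theta_0=\theta$ if $k=0$.

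Let the next regressor be $x$, with gain $g$, and let $H'$ be the extended history. Then
$$R_H(\theta)\ge|x^T\theta|+R_{H'}(\theta-gx^T\theta),\qquad R_{H'}(g)\le G.\tag{A.5}$$
The first inequality follows from the definition. The second is (1.4) with the single disturbance $v_k=-1$. In particular $\|g\|\le G/\beta$, so the closure $\Gamma$ of the set of all gains is compact.

Let $\mathcal C$ be the set of positively homogeneous, subadditive functions $R$ on $\mathbb R^n$ with $0\le R(\theta)\le C\|\theta\|$. These functions are $C$-Lipschitz. By the Arzelà–Ascoli theorem, $\mathcal C$ is compact under uniform convergence on bounded sets.

*Step 2: The inductive claim.* For each $d=0,\dots,n$, there exist

- a subspace $V$ of dimension $d$,
- vectors $f_1,\dots,f_d$, with $\psi=\sum_{i\le d}2^{d-i}f_i$, and
- a nonempty compact set $S\subset\mathcal C$ of functions invariant under translation by $V$,

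with the following property. For every $R\in S$, every $x\perp V$ with $\|x\|<\beta$, and every $\sigma\in\{-1,1\}^d$, there is a pair $(g,R')\in\Gamma\times S$ such that
$$R(\theta)\ge|x^T\theta|-(\psi^Tg)(x^T\theta)+R'(\theta-gx^T\theta)\quad\text{for all }\theta,\tag{A.6}$$
$$\psi^Tg+R'(g)\le G,\tag{A.7}$$
$$\sigma_if_i^Tg\ge1\quad\text{for }i\le d.\tag{A.8}$$

If a set $S\subset\mathcal C$ has this property, so does its closure. Indeed, $\Gamma\times\mathcal C$ is compact, and the inequalities pass to limits. For $d=0$, the claim therefore follows from (A.5), with $S$ the closure of the set of all $R_H$.

*Step 3: Forcing one more sign.* Assume the claim for some $d<n$. Let $r\ge0$ be the minimum of $R(b)$ over $R\in S$ and unit vectors $b\perp V$. Fix a minimizing $b$, and let
$$S_*=\{R\in S:R(b)=r\},\qquad V^+=V+\mathbb Rb.$$
The set $S_*$ is nonempty. Invariance under $V$ and the definition of $r$ give
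$$R(\theta)\ge r|b^T\theta|\qquad\text{for all }R\in S\text{ and all }\theta.\tag{A.9}$$

Take $R\in S_*$, a vector $x\perp V^+$ with $\|x\|<\beta$, and $\sigma\in\{-1,1\}^{d+1}$. Write $s=\sigma_{d+1}$. For small $\epsilon>0$, apply the claim to $x-\epsilon sb$ and the first $d$ signs, obtaining $(g_\epsilon,R'_\epsilon)$. Inequality (A.6) at $\theta=b$, followed by (A.9), gives
$$r\ge\epsilon+\epsilon s\,\psi^Tg_\epsilon+R'_\epsilon(b+\epsilon sg_\epsilon)\ge\epsilon+r+\epsilon s\,(\psi+rb)^Tg_\epsilon.$$
Define $f_{d+1}=-\psi-rb$, which does not depend on $R$, $x$, or $\sigma$. Then $sf_{d+1}^Tg_\epsilon\ge1$.

Let $\epsilon\to0$ along a subsequence on which the pairs converge. The limit $(g,R')$ satisfies (A.6) and (A.7) at $x$, together with all $d+1$ sign inequalities. Since $x^Tb=0$, (A.6) gives $R'(b)\le R(b)=r$. Hence $R'\in S_*$.

*Step 4: Factoring out $b$.* The vector required at level $d+1$ is
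$$\psi^+=2\psi+f_{d+1}=\psi-rb.$$
For $R\in S_*$ define
$$R^+(\theta)=\inf_{\phi\in\theta+\mathbb Rb}\big[R(\phi)+r\,b^T\phi\big].$$
By (A.9), $R^+\ge0$. It is positively homogeneous, subadditive, and invariant under $V^+$. Choosing $\phi\perp b$ shows that $R^+(\theta)\le C\|\theta\|$. Thus $R^+\in\mathcal C$.

Let $(g,R')$ be the pair from Step 3. For $\phi\in\theta+\mathbb Rb$, put $e=x^T\phi=x^T\theta$. By (A.6),
$$\begin{aligned}R(\phi)+rb^T\phi&\ge|e|-\big((\psi-rb)^Tg\big)e+R'(\phi-ge)+rb^T(\phi-ge)\\&\ge|e|-\big((\psi^+)^Tg\big)e+(R')^+(\theta-ge).\end{aligned}$$
Taking the infimum over $\phi$ gives (A.6) for $R^+$, $(R')^+$, and $\psi^+$. Also,
$$(\psi^+)^Tg+(R')^+(g)\le(\psi-rb)^Tg+R'(g)+rb^Tg\le G,$$
which is (A.7). The closure of $\{R^+:R\in S_*\}$ therefore satisfies the claim for $d+1$.

*Step 5: Conclusion.* Apply the claim with $d=n$, $x=0$, and every $\sigma_i=1$. Since $R'\ge0$, (A.7) and (A.8) give
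$$G\ge\psi^Tg\ge\sum_{i=1}^n2^{n-i}=2^n-1.$$
Letting $\eta\to0$ in Theorem 1 shows that this is the infimum. △

**Proof of Theorem 3:** Necessarily $c\le1$. Put $\omega=c/(16\sqrt n)$, $\rho=1$, and $\tau=\sqrt{1-\omega^2}$. In any frame, the projection of $b_j$ onto the span of its predecessors has length at most $\omega$. Thus $|b_i^Tb_j|\le\omega$ for $i\ne j$.

Let $o_1,\dots,o_n$ be the Gram–Schmidt orthonormalization of the frame. Then $\|b_j-o_j\|\le2\omega$, so the matrices $B$ and $O$ with these columns satisfy $\|B-O\|\le2\omega\sqrt n=c/8$. For $y=Bz$ it follows that
$$\|z\|\le\tfrac87\|y\|,\qquad\|z-O^Ty\|\le\tfrac c7\|y\|,\qquad\sum|z_j|\le1.2\sqrt n\,\|y\|.\tag{A.10}$$

In Step 1 of the quantizer, choose a letter with $s_jo_j^Tq\ge c$ for all $j$. Then (A.10) and $\mu\beta\le\omega$ give
$$s_ja_j\ge\tfrac34c,\qquad0.9\le D_j\le1,\qquad\tfrac34c\le|\gamma_j|\le\tfrac43.$$
Take $m=3c/4$, $h=c/4$, $\kappa=2$, and $w_j=\Lambda^j$, noting that $\Lambda=3\sqrt n/\omega^2$. Condition (i) follows.

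For (ii), one has $|b_j^TP_j|\le1.2\sqrt n\,\omega=0.075c$ and $\|P_j\|^2\le(9/7)^2\le2$. With $\zeta=\mu|\xi_j|/D_j\le0.07c$,
$$\|\bar b_j\|^2\le1+0.15c\zeta+2\zeta^2\le1+0.29c\zeta.$$
Hence $\|\bar b_j\|\le1+0.145c\zeta\le1+h\mu|\xi_j|$.

For (iii), when $b_j^+\ne d_j$, write $d_j=\tau'b_j^++y$ as in Theorem 1. Now $\tau'\le1-\omega^2/2$ and $\|y\|\le1$, so
$$F^+(d_j)\le(1-\omega^2/2)w_j+1.2\sqrt n\,w_{j-1}\le w_j.$$

For (iv), $(c/2)\Lambda^j\ge4\Lambda^{j-1}\ge1+2\sum_{1\le i<j}\Lambda^i$. Finally, $2\sum_jw_j\le4\Lambda^n$, and $\|\theta\|\le F(\theta)\le K\|\theta\|$ by (A.10). Hence (A.3) applies.

For the first alphabet, take all vectors in the unit ball whose entries are multiples of $1/(2n)$ in $[-1/2,1/2]$. Given an orthonormal basis, round $\sum_jo_j/(2\sqrt n)$ entry by entry. The error has norm at most $1/(4\sqrt n)$. The result is a letter whose inner product with each $o_j$ is at least $1/(4\sqrt n)$.

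The second alphabet comes from a standard random covering argument. Put $a=1/(2n^{3/2})$. If $q$ is uniform on the unit sphere and $o$ is a unit vector, then $\Pr(|o^Tq|<a)\le a\sqrt n$. A union bound and sign symmetry give, for every orthonormal basis,
$$\Pr(o_j^Tq\ge a\text{ for all }j)\ge2^{-n-1}.$$
The sphere has an $a/4$-net of at most $(1+8/a)^n\le(17n^{3/2})^n$ points. Group the orthonormal bases according to the net points nearest their vectors, and choose one representative from each group. There are at most $M=(17n^{3/2})^{n^2}$ representatives. Each vector of any basis is within $a/2$ of the corresponding vector of its representative.

Draw $N=\lceil2^{n+1}\ln M\rceil$ independent letters. The probability that some representative has no letter with all $o_j^Tq\ge a$ is at most $M(1-2^{-n-1})^N<1$. Some alphabet of at most $N$ letters therefore has margin $a/2$. △

**Proof of Theorem 4:** For a finite alphabet, $\Gamma$ is the set of gains itself. By (A.8) with $d=n$, its elements realize all $2^n$ sign patterns of $(f_1^Tg,\dots,f_n^Tg)$. This proves the first statement.

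Now suppose an ℓ₁ robust algorithm has gains in $\mu\{-1,1\}^n$, with $n\ge2$. Restrict the regressors to the first two coordinates. The first two coordinates of (1.3) then form an ℓ₁ robust algorithm on $\mathbb R^2$. After a rotation through $45^\circ$, its gains are among $(\pm\mu',0)$ and $(0,\pm\mu')$, where $\mu'=\sqrt2\mu$.

Let $S$ be the set for $d=0$ in the proof of Theorem 2, so that $\psi=0$. Put $J(\theta)=\min_{R\in S}R(\theta)$. The function $p\mapsto J(1,p)$ is Lipschitz, and hence differentiable almost everywhere. Choose a point of differentiability with $0<p<\min\{1,1/(C\mu')\}$, and choose $s=\pm1$ so that $s$ times the derivative is nonnegative. Put
$$b=(1,p),\qquad x=\tfrac\beta2(-p,1),\qquad S_*=\{R\in S:R(b)=J(b)\}.$$

For $R\in S_*$, apply (A.6) with regressor $x-\epsilon sb/\|b\|^2$ and $\theta=b$. This gives
$$J(b)\ge\epsilon+J(b+\epsilon sg_\epsilon).$$
By the choice of $s$, the gain $g_\epsilon$ cannot be $(0,\mu')$ when $\epsilon$ is small. Passing to a limit gives a pair $(g,R')$ satisfying (A.6) at $x$, with $g\ne(0,\mu')$. Hence $x^Tg\le\beta\mu'p/2$, which is less than one because $C\ge\beta$. Since $x^Tb=0$, one again has $R'\in S_*$.

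This step can be repeated indefinitely with the same $x$, producing gains $g_0,g_1,\dots$. Start from $\theta_0=(0,1)$ and put $\theta_{i+1}=\theta_i-g_ix^T\theta_i$. Then $x^T\theta_{i+1}=(1-x^Tg_i)\,x^T\theta_i$, and iterating (A.6) yields
$$C\ge R(\theta_0)\ge\sum_{i\ge0}\frac\beta2\Big(1-\frac{\beta\mu'p}2\Big)^i=\frac1{\mu'p}>C,$$
a contradiction. △

**Proof of Theorem 5:** Assume a), and let the disturbances be summable. By (3.3), $\sum|X_k^T\tilde\theta_k|<\infty$. The increments
$$\tilde\theta_{k+1}-\tilde\theta_k=\delta_k-\mu q_k(e_k+v_k)$$
are then summable too. Condition (E) gives $\tilde\theta_k\to0$, proving b). Clearly b) implies c).

Assume c), and let $\phi_k$ satisfy the two summability conditions in (E). The system with $\theta_k^*=\phi_k$ and $v_k=0$ produces the same data as the system with $\theta_k^*=0$ and $v_k=X_k^T\phi_k$. Both have summable disturbances. The common estimate therefore satisfies both $\hat\theta_k-\phi_k\to0$ and $\hat\theta_k\to0$, which proves a).

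For (6.1), let $E=\sum_{i=k}^{k+t-1}|e_i|$. Since $\|q_i\|\le1.2$, one has $\|\tilde\theta_i-\tilde\theta_k\|\le1.2\mu E$ throughout the window. Thus
$$\sqrt{t\alpha}\,\|\tilde\theta_k\|\le\Big(\sum_{i=k}^{k+t-1}(X_i^T\tilde\theta_k)^2\Big)^{1/2}\le E\,(1+1.2\mu\beta\sqrt t).$$
It follows that $\mu E\ge\nu K\|\tilde\theta_k\|\ge\nu F_k(\tilde\theta_k)$. By (A.3),
$$F_{k+t}(\tilde\theta_{k+t})\le(1-\nu)F_k(\tilde\theta_k).$$
Iterating and using $\|\theta\|\le F_k(\theta)\le K\|\theta\|$ completes the proof. △
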